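# The Exact Exponent of Finite Element Overshoot in Three-Dimensional Problems with Extreme Contrasts in the Coefficients

Claude

*Autonomous unpublished manuscript*

Fluid pressures in porous media satisfy a diffusion equation whose coefficient may vary over many orders of magnitude. The exact pressure lies between its boundary values, but a finite element approximation need not. We determine how far it can stray on a uniform three-dimensional mesh of eight-node elements of width $h$, with pressures 0 and 1 on two opposite faces. Over all elementwise constant permeabilities of contrast at most $\kappa$, the largest modulus of the discrete pressure is $(\kappa/h)^{\alpha+o(1)}$ as $h\to0$. This holds provided that $\kappa$ exceeds a fixed power of $\log(1/h)$ and $\log\kappa=o(1/h)$. Here $1/\alpha$ is the largest $p$ for which the $8\times8$ element matrix generates contractions of $\ell^p$. The exponent vanishes precisely when this matrix has no positive off-diagonal entry. For exactly integrated trilinear elements it is positive on every brick other than a cube, and tends to $1/2$ for flat bricks. Up to powers of $h$, the same exponent governs the worst-case failure of a residual-based termination criterion, for preconditioners assembled from almost the same permeability.

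*Key Words:* porous media; discontinuous coefficients; finite element method; discrete maximum principle; termination criterion.

## 1. INTRODUCTION

The stationary fluid pressure in a sedimentary basin satisfies $-\operatorname{div}(\sigma\nabla u)=0$. The permeability $\sigma$ is often supplied as one number per grid cell. The ratio $\kappa$ of its largest to its smallest value, the contrast, can be $10^7$ or more. The pressure is needed at every point, including points of low permeability, about which the energy norm says little.

Vuik, Segal, and Meijerink [15] drew attention to this difficulty. For a stack of sandstone and shale layers they found that preconditioned conjugate gradients can report convergence while the true error is still large. They removed a few very small eigenvalues by deflation, after which the termination criterion was reliable in their experiments. Their analysis uses a grid and a quadrature rule that give an M-matrix. Their goal, however, was three-dimensional problems with realistic layers and inclusions. There the cells are flat or sheared, and element matrices commonly have positive off-diagonal entries. Can the pointwise error then be controlled independently of the contrast?

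We show that in general it cannot, even if the linear system is solved exactly, and we find the exact rate of the loss. The main theorem is stated in Section 2. On a uniform mesh, and for the range of contrasts specified there, the worst discrete pressure has size $(\kappa/h)^{\alpha+o(1)}$, where $\alpha$ is determined by a single element matrix. Section 3 contains the upper bound. In Section 4 we turn any violation of an $\ell^p$ inequality on one element into a network that amplifies pressure differences. In Section 5 a chain of these networks is built into the mesh, which gives the lower bound. Section 6 treats the termination criterion.

The discrete maximum principle goes back to Ciarlet and Raviart [7]; see [1] for a survey and [8] for examples of its failure. The recent preprint [16] gives conditions on the mesh and the contrast under which it holds exactly. Our concern is the size of the violation when it fails. For the Laplacian, Schatz [11] and Leykekhman and Li [10] proved bounds independent of $h$ on quasi-uniform meshes of polygons and convex polyhedra. On a fixed mesh, bounds independent of $\kappa$ follow from the theorem of Stewart [12] and Todd [13], which Vavasis [14] applied to finite elements. We know of no earlier determination of the joint dependence on $h$ and $\kappa$.

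Several ingredients have precedents. Testing with powers of the solution is classical. Critical exponents for $L^p$-dissipativity have been studied for operators with complex coefficients [4, 6]. Passive electrical networks with gain greater than one appear in [9], and highly conducting wires are used to realize prescribed energies in [3]. The logarithmic inequality in Section 5 comes from substructuring [2].

## 2. STATEMENT OF THE PROBLEM AND THE MAIN RESULT

Divide $[-n,n]^3$ into unit cubes $K$, the elements. After an affine change of variables this represents a uniform mesh of parallelepipeds of any shape, with $h$ proportional to $1/n$. For a function $v$ on the nodes, let $v_K\in\mathbb R^8$ be its restriction to $K$.

The element matrix $S$ is any symmetric positive semi-definite $8\times8$ matrix whose null space consists of the constants. We call $S$ *monotone* if no off-diagonal entry is positive. Put

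$$a(u,v)=\sum_K\sigma_K\,u_K^{T}Sv_K,\qquad 1\le\sigma_K\le\kappa. \tag{1}$$

For $\sigma\equiv1$ this form is denoted by $D(u,v)$. We write $D(v)=D(v,v)$, and $D(v;F)$ for the sum over the elements of $F$ only. On each element, $v_K^TSv_K$ is comparable to the sum of the squared differences along its edges.

A function is *admissible* if it vanishes on the faces $x_3=\pm n$. The discrete pressure $u$ equals 1 on $x_3=n$ and 0 on $x_3=-n$, and satisfies $a(u,v)=0$ for all admissible $v$. Thus there is no flux through the sides. Define

$$\Lambda(\kappa,n)=\sup_\sigma\ \max_x|u(x)|.$$

The exact pressure lies in $[0,1]$, so $\Lambda-1$ is a lower bound for the worst pointwise discretization error.

For $p\ge2$ let $\psi_p(t)=|t|^{p-2}t$, applied to vectors componentwise. Put

$$Q_p(v)=\psi_p(v)^TSv,\qquad p^*=\sup\{p\ge2:\ Q_p\ge0\text{ on }\mathbb R^8\},\qquad \alpha=1/p^*. \tag{2}$$

The letters $c$ and $C$ denote positive constants that depend only on $S$ and $p$.

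**THEOREM 2.1.** *There is an absolute constant $C_0$ such that the following holds for every $S$.*

(i) *We have $0\le\alpha<1/2$, and $\alpha=0$ if and only if $S$ is monotone. In that case $\Lambda=1$.*

(ii) *If $2\le p<p^*$, then $\Lambda(\kappa,n)\le C(\kappa n)^{1/p}$ for all $\kappa,n\ge1$.*

(iii) *If $p^*<p<\infty$, then $\Lambda(\kappa,n)\ge c(\kappa n)^{1/p}$ for all sufficiently large $n$ and all $\kappa$ with $(\log n)^{C_0}\le\kappa\le e^{cn}$.*

Hence $\Lambda=(\kappa n)^{\alpha+o(1)}$ if $n\to\infty$ with $\kappa\ge(\log n)^{C_0}$ and $\log\kappa=o(n)$. The two ends of the range in (iii) give the next statement.

**COROLLARY 2.1.** *If $S$ is not monotone, then for large $\kappa$ and large $n$, respectively,*

$$\sup_n\Lambda(\kappa,n)\ge\exp(c\kappa^{1/C_0}),\qquad \sup_\kappa\Lambda(\kappa,n)\ge\exp(cn).$$

For such an element, no mesh-independent weak maximum principle has a constant polynomial in the contrast. Likewise, no contrast-independent bound is polynomial in the number of unknowns.

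## 3. ANALYSIS OF THE ELEMENT MATRIX

Since the row sums of $S$ vanish,

$$u^TSv=\sum_{i<j}(-S_{ij})(u_i-u_j)(v_i-v_j). \tag{3}$$

Let $\varphi_p(t)=|t|^{p/2-1}t$.

**LEMMA 3.1.** *If $2\le p<p^*$, then for all $u\in\mathbb R^8$*

$$Q_p(u)\ge c\,\varphi_p(u)^TS\varphi_p(u). \tag{4}$$

*Proof.* Choose $q>p$ with $Q_q\ge0$. Differentiating $\|e^{-tS}u\|_q^q$ shows that $e^{-tS}$, $t\ge0$, is a contraction of real $\ell^q$. A real matrix has the same norm on complex $\ell^q$. By symmetry and the Riesz–Thorin theorem, $e^{-tS}$ contracts complex $\ell^r$ for $q/(q-1)\le r\le q$. Differentiation at $t=0$ gives, for these $r$,

$$\operatorname{Re}\sum_i|z_i|^{r-2}\bar z_i(Sz)_i\ge0,\qquad z\in\mathbb C^8.$$

Put $v=\varphi_p(u)$ and consider the entire function

$$F(s)=\sum_{v_iv_j\ne0}S_{ij}v_iv_j|v_i|^s|v_j|^{-s}.$$

The choice $z_j=v_j|v_j|^{-s}$, $r=2/(1-\operatorname{Re}s)$ shows that $\operatorname{Re}F\ge0$ for $|\operatorname{Re}s|\le1-2/q$. Harnack's inequality in the disc $|s|<1-2/q$ yields $F(1-2/p)\ge cF(0)$, which is (4). ∎

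*Proof of Theorem 2.1(i).* If $S$ is monotone, then $Q_p\ge0$ for all $p$ by (3). Testing with $(u-1)_+$ and $(-u)_+$ gives $0\le u\le1$.

Suppose that $S_{ij}>0$ with $i\ne j$. Take $u_i=1$, $u_j=0$, and all other entries equal to $1-\delta$. For small $\delta>0$ we have $(Su)_i<0$, and $Q_p(u)\to(Su)_i$ as $p\to\infty$. Lemma 3.1 implies $p^*<\infty$.

Finally, the function $(1-t)(1-\psi_p(t))/(1-\varphi_p(t))^2$ extends continuously to $(t,p)\in[-1,1]\times[2,3]$ and equals 1 for $p=2$. By homogeneity and (3), with $v=\varphi_p(u)$,

$$Q_p(u)=v^TSv+o(1)\sum_{i<j}(v_i-v_j)^2$$

uniformly as $p\downarrow2$. Hence $p^*>2$. ∎

*Proof of Theorem 2.1(ii).* The effective resistance between two nodes of a three-dimensional cubic grid is bounded independently of $n$ [5]. Equivalently,

$$|v(x)-v(x')|^2\le C\,D(v) \tag{5}$$

for all $v$ and all nodes $x,x'$. Let $l(x)=(x_3+n)/(2n)$. Both $\psi_p(u)-u$ and $l-u$ are admissible, so

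$$cD(\varphi_p(u))\le a(u,\psi_p(u))=a(u,u)\le a(l,l)\le C\kappa n.$$

Since $\varphi_p(u)$ vanishes on the bottom face, (5) gives $|u|^p\le C\kappa n$. ∎

*Remark 3.1.* Consider exactly integrated trilinear elements on a brick with sides $h_1,h_2,h_3$. The entry for an edge in the first direction is

$$\frac{h_1h_2h_3}{18}\left(h_2^{-2}+h_3^{-2}-2h_1^{-2}\right).$$

The entries for the three directions sum to zero. Hence $\alpha>0$ unless the brick is a cube.

Now let the sides be $1,1,\epsilon$, and let $u$ be independent of $x_2$. Take the (bottom, top) values $(0.975,1.025)$ at $x_1=0$ and $(0.1,-0.1)$ at $x_1=1$. Then

$$6\epsilon\,Q_3(u)=6.01875\,\epsilon^2-0.003,$$

so $\alpha>1/3$ for aspect ratios of 45 or more. With the values $(1,1+\delta)$ and $(0,-3\delta)$, the limit of $6\epsilon Q_p(u)$ as $\epsilon\to0$ is $-(p-1)\delta^2+o(\delta^2)$ for every $p>2$. Therefore $\alpha\to1/2$ as $\epsilon\to0$.

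*Remark 3.2.* Quadrature at the vertices, as in [15, Section 3], is monotone on bricks. On a sheared element it gives nonzero entries of opposite sign to the two diagonals of some face, so again $\alpha>0$.

## 4. AN AMPLIFYING NETWORK

In this section we disregard geometry. A *network* consists of finitely many junctions and elements. Each element has a positive coefficient, and each of its eight vertices is assigned to a junction. Several vertices may have the same junction. A function on the junctions then has an energy as in (1). The network is *connected* if only the constants have energy zero.

Single out three junctions of a connected network, the *terminals*. The least energy for terminal values $m,m',m''$ is a positive definite form

$$E(V,V')=e_0V^2-2e_1VV'+e_2V'^2,\qquad V=m'-m,\quad V'=m''-m'. \tag{6}$$

If the third terminal is left free, then $V'=(e_1/e_2)V$.

**LEMMA 4.1.** *Let $p^*<p<\infty$. There are a connected network with three terminals and an integer $R$ such that $R\ge10e_0/e_2$ and $e_1/e_2\ge2R^{1/p}$.*

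*Proof.* Choose $q\in(p^*,p)$ and $u$ with $Q_q(u)<0$. By continuity and homogeneity we may assume that $u_i=(-\rho)^{k_i}$, where $\rho>1$ and the $k_i$ are integers with $\min k_i=0$. Put $d=\max k_i\ge1$ and $\omega=\rho^{-q}$.

Start with infinitely many junctions $0,1,2,\dots$. For each $k\ge0$ take an element with coefficient $\omega^k$ whose vertex $i$ is assigned to $k+k_i$. Add a link with energy $\tau\omega^k(v_{k+1}-v_k)^2$, where $\tau>0$. A link is an element with one vertex at $k$ and seven at $k+1$.

For $v_j=\zeta^j$, the residual at a junction $j\ge d$ is $(\omega\zeta)^jP(\zeta)$, where

$$P(\zeta)=\sum_{i,i'}S_{ii'}(\omega\zeta)^{-k_i}\zeta^{k_{i'}}+\tau(1-\zeta)\bigl(1-(\omega\zeta)^{-1}\bigr). \tag{7}$$

We have $P(-\rho)=Q_q(u)+O(\tau)$, which is negative once $\tau$ is fixed small enough. At $\zeta=-\omega^{-1/2}$ we have $(\omega\zeta)^{-1}=\zeta$, so $P(\zeta)>0$. Hence $P$ has a real zero $\zeta$ with $\rho<|\zeta|<\omega^{-1/2}$.

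Keep only the junctions $0,\dots,J+J_0$ and the elements attached only to them. The constants below are independent of $J$ and $J_0$. The links and the Cauchy–Schwarz inequality give

$$|v_j|^2\le C\omega^{-j}\,\mathrm{energy}(v)\qquad\text{if }v_0=0. \tag{8}$$

Let $v$ minimize the energy subject to $v_j=\zeta^j$ for $j<d$. Among the free junctions, the sequence $\zeta^j$ has a nonzero residual only at the last $d$, and there it is $O(|\omega\zeta|^{J+J_0})$. By (8), the difference $v_j-\zeta^j$ has energy at most $C(\omega\zeta^2)^{J+J_0}$. A second application of (8) gives

$$|v_J-\zeta^J|\le C|\zeta|^J(\omega^{1/2}|\zeta|)^{J_0}.$$

Fix $J_0$ so large that $|v_J|\ge\rho^J/2$.

For general prescribed values, the minimizer satisfies $v_J=\sum_{j<d}\theta_jv_j$ with $\sum\theta_j=1$. We have shown that $\sum|\theta_j|\ge c\rho^J$. Thus the sum $\Theta$ of the positive $\theta_j$ is at least $c\rho^J$, and for large $J$ both signs occur.

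Merge the junctions $j<d$ with $\theta_j\le0$ into the first terminal, and those with $\theta_j>0$ into the second. Let junction $J$ be the third. Then $e_1/e_2=\Theta-1\ge c\rho^J$ for large $J$. Assigning 0 to the first terminal and 1 to all other junctions shows that $e_0\le C$, while $e_2\ge c\omega^J$ by (8). Consequently $R=\lceil10e_0/e_2\rceil\le C\rho^{qJ}$. Since $q<p$, the lemma follows for large $J$. ∎

Fix such a network, scaled so that its coefficients are at most 1. The polynomial

$$e_1z^2-(e_0+Re_2)z+Re_1 \tag{9}$$

is positive at 0 and negative at $e_1/e_2$. Let $g$ be its zero in between. Then $0<e_1g<e_0$ and $e_1/(e_2g)=1+(e_0-e_1g)/(Re_2)$. It follows that

$$1\le\frac{e_1}{e_2g}\le1.1,\qquad \frac{g^2}{R}\le\frac{e_0}{Re_2}\le0.1,\qquad g=R^\gamma\ \text{ with }\ \frac1p<\gamma<\frac12. \tag{10}$$

## 5. A CHOICE OF PERMEABILITIES

We now prove Theorem 2.1(iii). The plan is to connect copies of the network in a chain of stages. Each stage has $R$ times less conductance than its predecessor and multiplies the pressure difference by about $g$. Conductance can be reduced by lowering the permeability, or by using fewer copies in parallel. These two devices supply the factors $\kappa$ and $n$.

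The surrounding material also couples the stages, and it obeys no maximum principle. The following estimate serves as a substitute.

**LEMMA 5.1.** *Let $0<\beta<1$. There is a weight $w$, comparable to $(1+|x|)^{-\beta}$, with the following property for large $n$. Put $D_w(v)=\sum_Kw_Kv_K^TSv_K$, where $w_K$ is the value at the center of $K$. Let $F$ be a set of nodes containing the faces $x_3=\pm n$. If $u=\bar u$ on $F$, and $D(u,\phi)=0$ for every $\phi$ vanishing on $F$, then*

$$D_w(u)\le CD_w(\bar u).$$

*The constants depend only on $S$ and $\beta$.*

*Proof.* Let $T$ be the positive definite matrix for which $\xi^TT\xi$ is the energy of the linear function $\xi\cdot x$ on one element. Set

$$r(x)=(x^TT^{-1}x+r_0^2)^{1/2},\qquad w=r^{-\beta}.$$

Then $-\operatorname{div}(T\nabla w)\ge\beta(1-\beta)wr^{-2}$. The operator $A_0$ of the form $D$ has an even stencil with sum zero. Taylor's formula therefore gives $A_0w=-\operatorname{div}(T\nabla w)+O(wr^{-4})$ at interior nodes. For a large fixed $r_0$ we have $A_0w\ge cwr^{-2}$, and the relative variation of $w$ over an element is as small as we wish.

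Put $v=u-\bar u$. Then $D(v)\le D(\bar u)\le Cn^\beta D_w(\bar u)$, and $\sum_xv^2\le Cn^2D(v)$. Let $\tilde w$ be $w$ times a smooth cutoff at scale $n$, equal to 1 for $|x|_\infty\le n/2$ and to 0 for $|x|_\infty\ge3n/4$. By (3),

$$D(v,\tilde wv)=\sum_K\sum_{i<j}(-S_{ij})\frac{\tilde w_i+\tilde w_j}{2}(v_i-v_j)^2+\frac12\sum_xv^2A_0\tilde w.$$

Let $X=D_w(v)+\sum_xwr^{-2}v^2$. In the region $|x|_\infty\le n/2-1$, the right-hand side is at least $c$ times the corresponding part of $X$. The remaining terms, both there and in $X$, are bounded in modulus by

$$Cn^{-\beta}\Bigl(D(v)+n^{-2}\sum_xv^2\Bigr)\le CD_w(\bar u).$$

The left-hand side equals $-D(\bar u,\tilde wv)$, which is at most $CD_w(\bar u)^{1/2}X^{1/2}$. Hence $X\le CD_w(\bar u)$. ∎

*Buses and blocks.* Write $y=(x_2,x_3)$. For integers $L,t\ge3$ let

$$\Delta_0(t)=\{y:\ 0\le x_2\le x_3-L\le t\}.$$

Let $\Delta_1(t),\Delta_2(t),\Delta_3(t)$ be its rotations about $y=0$ through $180^\circ$, $90^\circ$, and $270^\circ$. These triangles lie in four sectors separated by angles of $45^\circ$. A *bus* is the union of the elements contained in a prism $I\times\Delta_i(t)$, where $I$ is an interval with integer ends. Its nodes are the lattice points of the prism, except those on the two edges at the acute corners.

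A *block* is a copy of the network built inside a piece of the tube $|y|_\infty\le L+1$ of length $2L$, away from the ends of that piece. Represent the elements of the network by mesh elements lying far apart. At each of their vertices attach the mesh element that meets them in that vertex only. These attached elements are pairwise disjoint. Join those belonging to the same junction by chains of elements, so as to form a connected *wire*. Extend the three terminal wires until they touch buses in three prescribed sectors. The nodes shared with a bus form a *port*.

In three dimensions this can be done with distinct wires having no common node, and with no other contacts with buses, if $L$ is a sufficiently large constant. We fix $L$, and one such block for each choice of sectors.

Give the wires the coefficient $\Gamma\ge1$, and the other elements of the block their coefficients from the network. The resulting form $b$ satisfies

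$$b(v,v)\le C\Gamma\sum v^2,\qquad \sum v^2\le Cb(v,v)\ \text{ if }v\text{ vanishes on a port}. \tag{11}$$

Its minimum $E_\Gamma$ for constant values on the three ports satisfies

$$(1-C/\Gamma)E\le E_\Gamma\le E. \tag{12}$$

The upper bound follows by taking $v$ constant on each wire. For the lower bound, replace a given $v$ on each wire by one of its values there, using the port value on terminal wires. Let $E'$ be the energy of $v$ off the wires and $\Gamma E''$ its energy on them. Then $E^{1/2}\le E'^{1/2}+CE''^{1/2}$, and Cauchy–Schwarz gives (12).

*The medium.* Put $\ell=\log(\kappa n)$, $\Gamma=\ell^2$, and $H=\ell^{C_1}$. The absolute constant $C_1\ge2$ is chosen at the end. With $C_0=2C_1+1$ and $n$ large, the hypothesis gives $\kappa\ge2H^2$. The notation $X\lesssim X'$ means $X\le C\ell^{C_2}X'$, with an absolute exponent $C_2$ that does not depend on $C_1$.

Let $n_1$ be the largest power of $R$ not exceeding $n/(40L)$, and set $s_1=\kappa/(2H)$. Define

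$$G_k=n_1s_1R^{1-k},\qquad n_k=\max(1,n_1R^{1-k}),\qquad s_k=G_k/n_k. \tag{13}$$

Let $N$ be the last index with $G_N\ge H$. Then $N\le C\ell$, $n_N\le R$, and $H\le s_k\le s_1$ for $1\le k\le N$. For the indices $0$ and $N+1$, we give $G_k,n_k,s_k$ their values at $1$ and $N$, respectively.

*Stage* $k$ is a row of $n_k$ identical blocks along the $x_1$-axis. The stages $N,N-1,\dots,1$ follow one another, starting at $x_1=0$. Their total length is at most $2L(2n_1+N)$. This is at most $n/2$ because $\kappa\le e^{cn}$.

For $0\le j\le N+1$, the bus $B_j$ runs alongside the stages $k$ with $|k-j|\le1$. Its cross section is $\Delta_{j\bmod4}(t_j)$, where $t_0=t_1=n-L$ and $t_j=Ln_j$ for $j\ge2$. Thus $B_0$ reaches the top face and $B_1$ the bottom face. All dimensions of $B_j$ are comparable to $n_j$. The three terminals of each block of stage $k$ are attached to $B_{k-1},B_k,B_{k+1}$, in this order.

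Let $b_k$ be the sum of the block forms of stage $k$, and let $D_B$ be the part of $D$ coming from the buses. We choose the permeability so that

$$a=D+Hs_1D_B+\sum_{k=1}^Ns_kb_k. \tag{14}$$

Its values lie between 1 and $1+\kappa/2\le\kappa$. Let $F$ consist of the nodes of the buses, the blocks, and the faces $x_3=\pm n$.

*Extension from $F$.* Let $I_j$ be the set of block nodes of stage $j$ that belong to no bus, with $I_0=I_{N+1}=\emptyset$. Define

$$\|v\|_j^2=(\operatorname{mean}_{B_j}v)^2+n_j^{-1}D(v;B_j)+n_j^{-1}\sum_{I_j}v^2.$$

**LEMMA 5.2.** *There are linear maps $\mathcal E_j$ such that, for admissible $v$, the function $\mathcal Ev=\sum_j\mathcal E_jv$ agrees with $v$ on $F$, and*

$$D(\mathcal E_jv)+\sum_{\text{ports in }B_j}v^2\lesssim n_j\|v\|_j^2. \tag{15}$$

*Each $\mathcal E_jv$ vanishes on all elements outside a fixed set $O_j$, on which $cn_j\le1+|x|\le C\ell n_j$.*

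*Proof.* Fill in the two missing edges of the prism of $B_j$ by copying $v$ from the adjacent lattice lines. Then reflect repeatedly in the faces of the prism. These reflections preserve the lattice. On a cube of side $Cn_j$ around $B_j$ we obtain a function $v^\#$ with energy at most $CD(v;B_j)$.

On a square grid of side $t$, the squared deviation of a function from its mean is everywhere at most $C\log(2t)$ times its energy [2]. Apply this in each plane $x_1=\mathrm{const}$, and apply the Poincaré inequality to the means over these planes. This gives

$$\sum_{x_1}\max_y|v^\#(x_1,y)|^2\le C\ell n_j\|v\|_j^2, \tag{16}$$

which bounds the second term in (15).

Put $\delta_j(x)=\min(|y|+1,n_j)$. Every bus or block node outside $B_j$ has distance at least $c\delta_j(x)$ from $B_j$. For block nodes this holds because $|y|\le C$. For buses in other sectors it follows from the angular gaps. Buses in the same sector are separated by a whole stage. Define

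$$\chi_j(x)=\Bigl(1-\frac{\operatorname{dist}(x,B_j)}{c\,\delta_j(x)}\Bigr)_+,\qquad \mathcal E_jv=\chi_jv^\#+v\,\mathbf 1_{I_j}.$$

The differences of $\chi_j$ along mesh edges are $O(1/\delta_j)$. Their squares therefore sum to at most $C\ell$ for each value of $x_1$. Together with (16), this proves (15). The assertion about $O_j$ follows from the positions of the stages if $c$ is small.

By construction $\mathcal Ev=v$ on the buses and blocks. Only $\chi_0$ and $\chi_1$ reach the faces $x_3=\pm n$. For $B_0$, the reflections fold the plane $x_3=n$ onto the face of the prism lying in that plane, where $v$ vanishes. The same holds for $B_1$ at $x_3=-n$. Hence $\mathcal Ev$ is admissible. ∎

*Proof of Theorem 2.1(iii).* Let $u$ be the discrete pressure for (14). Put $m_0=1$, $m_1=0$, and $m_j=\operatorname{mean}_{B_j}u$ for $j\ge2$. Define

$$V_j=m_j-m_{j-1},\qquad U_j=V_j/g^{j-1},\qquad Z=\max_{1\le j\le N+1}|U_j|.$$

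Then $U_1=-1$, $Z\ge1$, and $|m_j|\le Cg^jZ$.

On the blocks of stage $k$, let $\hat u$ minimize $b_k$ with port values $m_{k-1},m_k,m_{k+1}$. By (11) and (12), $|\hat u|\le Cg^kZ$. We measure the deviations from this idealized state by

$$f_j^2=\frac{D(u;B_j)}{n_j},\qquad (f_k')^2=\frac1{n_k}\sum_{\text{stage }k}(u-\hat u)^2,\qquad Y=\max_j\frac{f_j+f_j'}{g^j},$$

with $f_0'=f_{N+1}'=0$.

*Step 1: the surrounding material.* Apply Lemma 5.1 with $\beta=1-2\gamma$ and $\bar u=l+\mathcal E(u-l)$, where $l$ is the linear function of Section 3. We have

$$\|u-l\|_j\le Cg^j(Z+Y),\qquad D_w(l)\le Cn^{2\gamma}.$$

Since $g^j$ is comparable to $(G_1/G_j)^\gamma$, both $n^\gamma$ and $n_j^\gamma g^j$ are at most $C(G_1/H)^\gamma$. Lemmas 5.1 and 5.2 give

$$D_w(u)^{1/2}\lesssim n^\gamma+\sum_jn_j^\gamma g^j(Z+Y)\lesssim(G_1/H)^\gamma(Z+Y).$$

Using the size of $w$ on $O_j$, we obtain for admissible $v$

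$$|D(u,\mathcal E_jv)|\lesssim n_j^{1-\gamma}D_w(u)^{1/2}\|v\|_j\lesssim\frac{Z+Y}{H}\,G_jg^j\|v\|_j.$$

The last step uses $n_j\le G_j/H$. The equation $a(u,\mathcal Ev)=0$ now becomes

$$\Bigl|Hs_1D_B(u,v)+\sum_ks_kb_k(u,v)\Bigr|\lesssim\frac{Z+Y}{H}\sum_jG_jg^j\|v\|_j. \tag{17}$$

*Step 2: the buses and blocks.* In (17) take $v=u-m_j$ on $B_j$ and $v=0$ elsewhere. Then $\|v\|_j\le Cf_j$. For $j=0,1$ this uses the Friedrichs inequality, since $v$ vanishes on a face of the prism. Only the stages with $|k-j|\le1$ contribute. By (11) and (15),

$$Hs_1n_jf_j^2\lesssim G_jg^j(Z+Y)f_j.$$

As $G_j\le s_1n_j$, it follows that $f_j\lesssim g^j(Z+Y)/H$.

Next take $v=u-\hat u$ on $I_k$ and $v=0$ elsewhere. On stage $k$ write $u-\hat u=v+v'$, where $v'$ is supported on the ports. By (15),

$$\sum v'^2\lesssim n_k\max_{|j-k|\le1}f_j^2.$$

Since $b_k(\hat u,v)=0$, we have $b_k(v,v)=b_k(u,v)-b_k(v',v)$. Equations (11) and (17) yield

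$$n_k\|v\|_k^2\lesssim n_kg^k\,\frac{Z+Y}{H}\,\|v\|_k.$$

Thus $f_k'\lesssim g^k(Z+Y)/H$ as well. We conclude that $Y\lesssim(Z+Y)/H$. For $C_1$ and $n$ large, this gives $Y\lesssim Z/H$ and $Y\le Z$.

*Step 3: the chain.* For $2\le k\le N+1$, let $v$ equal 1 on the buses $B_j$ with $j\ge k$ and 0 on the other buses. Extend it into each block by minimizing the block form, and by zero elsewhere. Then $D_B(u,v)=0$, and $v$ is constant on each block outside the stages $k-1$ and $k$.

We have $\|v\|_j\le C$, and $\|v\|_j=0$ for $j<k-1$. Because $g<R$, the right-hand side of (17) is $\lesssim G_kg^kZ/H$. By Step 2, replacing $u$ by $\hat u$ on the left causes an error of the same size. Dividing by $G_k$ and using (12), we find

$$
\begin{aligned}
e_0V_k-e_1V_{k+1}+R(e_2V_k-e_1V_{k-1})&=O(\eta g^kZ),\qquad 2\le k\le N,\\
e_2V_{N+1}-e_1V_N&=O(\eta g^NZ),
\end{aligned} \tag{18}
$$

where $\eta=\Gamma^{-1}+\ell^{C_2}/H$. Choose $C_1$ at least $C_2+2$, so that $N\eta\to0$ as $n\to\infty$.

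Since $g$ is a zero of (9), these equations can be written as

$$
\begin{aligned}
U_k-U_{k-1}&=\frac{g^2}{R}(U_{k+1}-U_k)+O(\eta Z),\\
U_{N+1}-U_N&=\Bigl(\frac{e_1}{e_2g}-1\Bigr)U_N+O(\eta Z).
\end{aligned}
$$

By (10) and backward induction, $|U_k-U_{k-1}|\le10^{k-N-2}Z+C\eta Z$. For large $n$, summation gives

$$|U_k+1|\le Z/9+CN\eta Z\le Z/4.$$

Hence $Z\le4/3$ and $|U_{N+1}|\ge2/3$. Finally $G_N<RH$, so

$$\max|u|\ge\tfrac12|V_{N+1}|\ge\tfrac13g^N\ge\tfrac13(G_1/H)^\gamma\ge c\,(\kappa n/H^2)^\gamma.$$

Since $\gamma>1/p$ and $H$ is a fixed power of $\log(\kappa n)$, this is at least $c(\kappa n)^{1/p}$. ∎

## 6. THE TERMINATION CRITERION

Let $Ax=b$ be the system for the unknown nodal values, and let $M$ be a preconditioner. An approximation $x_k$ with residual $r_k$ has the error

$$x-x_k=(A^{-1}M)\,M^{-1}r_k.$$

The criterion at the end of [15, Section 4] estimates the norm of this error by $\|M^{-1}r_k\|_2/\lambda_{\min}(M^{-1}A)$. This is an upper bound if $M^{-1}A$ is normal. In general the correct factor is the norm of $A^{-1}M$.

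We consider a case in which there is nothing left to deflate. Let $M$ be assembled from coefficients $\sigma'_K$ with

$$\sigma_K\le\sigma_K'\le(1+\theta)\sigma_K,\qquad 0<\theta\le1. \tag{19}$$

All eigenvalues of $M^{-1}A$ then lie in $[1/(1+\theta),1]$.

**THEOREM 6.1.** (i) *Under* (19), *$\|A^{-1}M\|_\infty\le Cn^3\kappa^{1/p}$ for $2\le p<p^*$. If $S$ is monotone, then $\|A^{-1}M\|_\infty\le Cn^3$.*

(ii) *Under the hypotheses of Theorem 2.1(iii), for every $\theta\in(0,1]$ there are $\sigma,\sigma'$ satisfying* (19) *and a vector $v$ such that*

$$\|v\|_\infty=1,\qquad\|v\|_2=2n+1,\qquad\|A^{-1}Mv\|_\infty\ge c\,\theta(\kappa n)^{1/p}-1.$$

*Proof.* (i) Let $\|v\|_\infty\le1$. The vector $A^{-1}Mv$ is a sum of $8n^3$ admissible functions $z$, one for each element $K$. Each satisfies $a(z,\phi)=\sigma_K'v_K^TS\phi_K$ for admissible $\phi$.

Let $t$ be the value of $z$ at a vertex of $K$, and put $\mu=\max_K|z-t|$. Take $\phi=\psi_p(z-t)-\psi_p(-t)$. Lemma 3.1 gives

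$$c\sigma_K\mu^p\le a\bigl(\varphi_p(z-t),\varphi_p(z-t)\bigr)\le C\sigma_K\mu^{p-1}.$$

Hence $\mu\le C$ and $D(\varphi_p(z-t))\le C\kappa$. By (5), $|z-t|\le C\kappa^{1/p}$ at every node. Since $z$ vanishes on the top face, $|z|\le C\kappa^{1/p}$.

If $S$ is monotone, take $t=\max_Kz$ and test with $(z-t)_+-(-t)_+$. This shows that $z\le\max_Kz$ everywhere, and similarly $z\ge\min_Kz$. Thus $|z|\le2\mu\le C$.

(ii) Take the medium of Section 5. Obtain $\sigma'$ by multiplying the coefficients in the top layer of elements by $1+\theta$. Let $v$ be the indicator of the nodes with $x_3=n-1$. On each element of the top layer, $v$ and the indicator of the top face add up to 1. Therefore $Mv=Av+\theta b$, that is, $A^{-1}Mv=v+\theta x$. The lower bound of Section 5 applies to $x$. ∎

Every multiple of $v$ is the preconditioned residual of some start vector. Let $S$ be nonmonotone, fix $\theta$, and take $n$ of order $(\log\kappa)^2$. In the worst case the criterion then underestimates the true error by the factor $\kappa^{\alpha+o(1)}$, both in the maximum norm and in the Euclidean norm.

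## 7. CONCLUSIONS

On uniform three-dimensional meshes of eight-node elements, one number computed from the element matrix determines the worst-case pointwise behavior at high contrast. If the element is monotone, the pressure stays between its boundary values. For the preconditioners (19), the termination criterion is then reliable up to a factor independent of the contrast. A single positive off-diagonal entry changes both conclusions. In the range of Theorem 2.1 the pressure can reach $(\kappa/h)^{\alpha+o(1)}$, and no more. A spectrum clustered at 1 no longer guarantees a reliable criterion.

These are asymptotic worst-case statements, and the constants have not been evaluated. The extremal media depend on $h$ and $\kappa$, and contain channels one element thick and contacts at corners. No divergence is asserted for a fixed medium under refinement or for plane layers, and Theorem 6.1 does not concern incomplete Choleski factors. The lower bound uses the third dimension to keep the wires apart, so the exact exponent in two dimensions remains open.
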